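# A Short Proof of the Stein–Diaconis–Holmes–Reinert Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein, Diaconis, Holmes and Reinert used an exchangeable pair to express exactly the error of approximating a distribution by a density $p$. They based this on a characterization of $p$, whose proof rests on a tail estimate. We prove both results with no tail estimate, for any positive, piecewise smooth density on an interval and for random variables with values in that interval. The error formula holds whenever its terms are defined. The original conditions on the entropy of $p$ and on the sign changes of $p'$ are not needed. An example shows that the tail estimate can fail even under those conditions.

## 1 Introduction

Suppose that a real random variable $W$ is thought to be close in distribution to a variable $Z$ with known density $p$, and that we want to know the error $\mathbf Eh(W)-\mathbf Eh(Z)$. For instance, $W$ may be a statistic of a stationary reversible Markov chain. One more step of the chain then gives a variable $W'$ exchangeable with $W$. The general approximation theorem of Stein, Diaconis, Holmes and Reinert [9, Theorem 1] writes the error in terms of $(W,W')$ and a solution $f$ of

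$$f'+\frac{p'}{p}\,f=h-\mathbf Eh(Z).$$

Most of the work in [9] goes into a preliminary result, their Proposition 4. It says that the operator on the left characterizes $p$ when applied to a certain class $\mathcal F$ of test functions. The hard step is to place the solution $f$ in $\mathcal F$. For this the interval is cut at the sign changes of $p'$, each piece is integrated by parts, and the sum is estimated using $\int p|\ln p|<\infty$.

This step can be removed. For the characterization we choose $h$ so that $f$ has compact support, which leaves no tails to estimate. For the approximation theorem, neither the class $\mathcal F$ nor the characterization is needed.

Section 2 gives the one property of exchangeable pairs that we use. Section 3 proves the characterization (Proposition 2), the approximation theorem (Theorem 1), and its companion in which the pair determines the density (Theorem 2). The proofs use only calculus and basic integration theory.

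The symmetry argument of Section 2 is due to Stein [8]. Chatterjee and Shao [2, Section 5.1] and Eichelsbacher and Löwe [4] combine it with the differential equation to obtain error bounds. We claim no novelty for that algebra. The simplification lies in the analysis around it.

The shortest earlier proof we know of a characterization of this kind is that of Ley and Swan [6, Theorem 2.1]. They write the operator as $(fp)'/p$, as we do, and take $h$ to be the indicator of a half-line. They assume that the unknown law has a density, and they drop the integrability conditions defining $\mathcal F$. Betsch and Ebner [1, Lemma 3.1] allow atoms, but assume that $|p'|\min(F,1-F)/p^2$ is bounded, where $F$ is the distribution function of $p$. Neither argument gives the full statement of [9], because the half-line solutions can all lie outside $\mathcal F$ (Example 2).

Mijoule, Reinert and Swan [7, Theorem 3.5] use compactly supported test functions to compare two positive $C^1$ densities on a common domain. Our choice of $h$ handles an arbitrary law on the interval. It is borrowed from the classical proof of du Bois-Reymond's lemma, that a distribution with derivative zero is constant; see Hörmander [5, Section 3.1].

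## 2 Exchangeable pairs

A pair $(W,W')$ is *exchangeable* if it has the same law as $(W',W)$. We write $\mathbf E^W$ for conditional expectation given $W$. For a measurable real function $u$, put

$$\Delta u=u(W')-u(W).$$

**Proposition 1** *Let $(W,W')$ be exchangeable and let $\Delta u$ be integrable. Then*

$$\mathbf E\big[v(W)\,\mathbf E^W\Delta u\big]=-\tfrac12\,\mathbf E[\Delta u\,\Delta v] \tag{1}$$

*for every measurable $v$ for which both integrands are integrable.*

**Proof.** If $v$ is bounded, the left side is $\mathbf E[v(W)\Delta u]$. Interchanging $W$ and $W'$ shows that it also equals $-\mathbf E[v(W')\Delta u]$, and averaging the two gives (1). In general, apply this to $v_n=\max(-n,\min(v,n))$. Since $|v_n|\le|v|$ and $|\Delta v_n|\le|\Delta v|$, dominated convergence gives (1). ∎

The truncation is the usual one from the theory of Dirichlet forms. It is unnecessary when $W$ takes finitely many values.

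## 3 Distributional approximations

Let $I\subseteq\mathbf R$ be an interval with endpoints $-\infty\le a<b\le\infty$. A finite endpoint may or may not belong to $I$. A real function on $I$ is *regular* if it has finite one-sided limits at the points of $I$, and has limits, possibly infinite, at endpoints not in $I$.

We call $f$ *piecewise smooth* if it is an indefinite integral of a function that is regular on each compact subinterval of $I$. At a corner, $f'$ means the right derivative, and at $b$ it means the left derivative. The product and quotient rules then hold at every point. Any fixed average of the one-sided derivatives at corners would serve equally well.

Our only assumption on the target is

**(A)** *$p$ is a strictly positive, piecewise smooth probability density on $I$.*

Every density allowed in Proposition 4 and Theorem 1 of [9] satisfies (A). Put

$$\psi=p'/p,\qquad \phi=-\psi,\qquad Ph=\int_I h(x)p(x)\,dx.$$

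On compact subintervals of $I$ the function $\psi$ is regular, and hence bounded.

For measurable $h$ with $P|h|<\infty$, define

$$(Uh)(w)=\frac1{p(w)}\int_a^w\big(h(x)-Ph\big)p(x)\,dx. \tag{2}$$

By the quotient rule, $f=Uh$ satisfies

$$f'+\psi f=h-Ph \tag{3}$$

almost everywhere, and at every continuity point of $h$. At the remaining points we give $f'$ the value prescribed by (3). This convention is implicit in [9] and explicit in Döbler [3]. It is needed because changing $h$ at an atom of $W$ changes $\mathbf Eh(W)$ but not $Uh$.

Let $\mathcal F$ consist of the piecewise smooth functions $f$ such that $f$ and $f'$ are regular and

$$\int_I|f'|\,p<\infty,\qquad \int_I|\psi f|\,p<\infty. \tag{4}$$

This is the class used in [9]. We have made explicit the continuity of $f$, which the integration by parts there requires.

**Proposition 2** *Assume (A). A random variable $Z$ with values in $I$ has density $p$ if and only if*

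$$\mathbf E\big[f'(Z)+\psi(Z)f(Z)\big]=(fp)(b-)-(fp)(a+)\qquad\text{for all }f\in\mathcal F. \tag{5}$$

Nothing else is assumed about the law of $Z$. In particular, atoms at corners of $p$, or at endpoints belonging to $I$, are not excluded in advance.

**Example 1** Assumption (A) holds for the normal density on $\mathbf R$, the uniform density on $[a,b]$ and the exponential density on $[0,\infty)$. It also holds for the arcsine density on $(0,1)$, which is excluded in [9].

**Example 2** This example shows why the usual test functions must be avoided. It is not used in the proofs. On $I=[1,\infty)$ take

$$p(x)=c\,x^{-3/2}\,(2+\sin\sqrt x),\qquad \psi(x)=\frac{\cos\sqrt x}{2\sqrt x\,(2+\sin\sqrt x)}-\frac3{2x}.$$

The functions $p$, $p'$ and $\psi$ are real analytic and tend to $0$ at infinity. So they are regular, and $p'$ has countably many sign changes. Also $\int p|\ln p|<\infty$. Thus all the hypotheses of [9, Proposition 4] hold.

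Let $h$ be the indicator of $[1,z]$, where $z>1$. For $w>z$ we have

$$(Uh)(w)\,p(w)=Ph\int_w^\infty p\ \ge\ 2c\,Ph\;w^{-1/2},$$

and therefore

$$|\psi(w)(Uh)(w)|\,p(w)\ \ge\ c\,Ph\left(\frac{|\cos\sqrt w|}{3w}-\frac3{w^{3/2}}\right).$$

The integral of the right side over $(z,\infty)$ is $+\infty$. Hence $Uh\notin\mathcal F$ for every $z>1$, contrary to the intermediate claim in the proof in [9].

### Proof of Proposition 2

*Proof of necessity.* If $Z$ has density $p$, the left side of (5) is $\int_I(f'+\psi f)p=\int_I(fp)'$. This converges absolutely by (4). Since $fp$ is locally absolutely continuous, its limits at $a$ and $b$ exist and (5) follows.

*Proof of sufficiency.* Let $u$ and $v$ be continuous functions on $I$ that vanish outside a compact interval $[s,t]\subseteq I$, and put

$$h=(Pv)\,u-(Pu)\,v.$$

Then $Ph=0$, so the integral in (2) is zero both for $w\le s$ and for $w\ge t$. Thus $f=Uh$ and $f'=h-\psi f$ vanish outside $[s,t]$. Being regular on compact subintervals, they are regular and bounded on $I$, and $\psi f$ is bounded too. So $f\in\mathcal F$, and its boundary terms in (5) are zero. By (3) and (5) we get $\mathbf Eh(Z)=0$, that is,

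$$(Pv)\,\mathbf Eu(Z)=(Pu)\,\mathbf Ev(Z).$$

Let $v\ge0$ increase pointwise to $1$ on $I$. This gives $\mathbf Eu(Z)=Pu$ for every continuous $u$ with compact support in $I$. Hence $Z$ has density $p$. ∎

We turn to the approximation theorem. Its proof does not use Proposition 2.

**Theorem 1** *Let $Z$ have a density $p$ satisfying (A). Let $(W,W')$ be an exchangeable pair with values in $I$ such that $\mathbf E|\phi(W)|<\infty$. For a real number $\kappa\ne0$, put*

$$R=\mathbf E^W\left(\frac{\phi(W')-(1-\kappa)\phi(W)}{\kappa}\right).$$

*Let $h$ be measurable with $\mathbf E|h(Z)|<\infty$, and let $f=Uh$. Then*

$$
\begin{aligned}
\mathbf Eh(W)-\mathbf Eh(Z)={}&\mathbf Ef'(W)-\frac1{2\kappa}\,\mathbf E\big[(\phi(W')-\phi(W))(f(W')-f(W))\big]\\
&-\mathbf E\big[Rf(W)\big],
\end{aligned} \tag{6}
$$

*provided the expectations in (6) are finite.*

**Remark.** Theorem 1 of [9] is the case where $h$ is piecewise continuous, $\sigma^2=\mathbf E\phi(W)^2<\infty$, and

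$$\kappa=\lambda\sigma^2=\tfrac12\,\mathbf E\big[(\phi(W')-\phi(W))(W'-W)\big].$$

The formula there presupposes that $W$ lies in $I$, that $\lambda\sigma^2$ is finite and nonzero, and that the expectations exist. Existence is automatic when $W$ takes finitely many values, but it cannot be deduced in general. For example, let $p$ be standard normal and $h(x)=x^3$. If $W$ is symmetric with finite variance and $\mathbf E|W|^3=\infty$, then $\mathbf Eh(W)$ is undefined.

### Proof of Theorem 1

Since $R=\phi(W)+\kappa^{-1}\mathbf E^W\Delta\phi$, equation (3) at the point $W$ reads

$$h(W)-\mathbf Eh(Z)=f'(W)-Rf(W)+\kappa^{-1}f(W)\,\mathbf E^W\Delta\phi. \tag{7}$$

The last term is integrable because all the others are. By Proposition 1 its mean is $-\mathbf E[\Delta\phi\,\Delta f]/(2\kappa)$. Taking expectations in (7) gives (6). ∎

**Remark.** Formula (6) remains true whenever both sides are defined in $[-\infty,\infty]$. In the proof of Proposition 1, the positive and negative parts of the truncated integrands increase with $n$. By monotone convergence, (1) therefore holds whenever both of its sides are defined. If $\mathbf Eh(W)$ and $\mathbf E[f'(W)-Rf(W)]$ are the same infinity, (6) is immediate. Otherwise the last term of (7) has a well-defined mean, and the proof above applies.

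The second theorem of [9] builds the target from the pair, and it follows in the same way. Let $(W,W')$ be a real exchangeable pair with $\mathbf E|W'-W|<\infty$. Suppose that $\alpha_1$ and $\alpha_2>0$ are measurable real functions on $\mathbf R$ with

$$\alpha_1(W)=\mathbf E^W(W'-W),\qquad \alpha_2(W)=\tfrac12\,\mathbf E^W(W'-W)^2.$$

In place of (A), assume that $\alpha_1/\alpha_2$ is locally integrable and that, for some $c>0$,

$$p(w)=\frac c{\alpha_2(w)}\exp\int_0^w\frac{\alpha_1(x)}{\alpha_2(x)}\,dx \tag{8}$$

is a probability density on $\mathbf R$.

For measurable $h$ with $P|h|<\infty$, put $k=Uh/\alpha_2$. This is the integral in (2) divided by the positive, locally absolutely continuous function $\alpha_2p$. Since $(\alpha_2p)'=\alpha_1p$ almost everywhere, the quotient rule gives

$$\alpha_2k'+\alpha_1k=h-Ph \tag{9}$$

almost everywhere. As before, we take the version of $k'$ for which (9) holds everywhere.

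**Theorem 2** *Under these assumptions, let $Z$ have the density (8). If $h(W)$, $(W'-W)\Delta k$ and $(W'-W)^2k'(W)$ are integrable, then*

$$\mathbf Eh(W)-\mathbf Eh(Z)=-\mathbf E\Big[\tfrac12(W'-W)\,\Delta k-\tfrac14(W'-W)^2\big(k'(W')+k'(W)\big)\Big]. \tag{10}$$

**Remark.** This is Theorem 2 of [9], with the termwise integrability used in its proof stated and two misprints corrected. The first equality sign in the statement there should be a minus sign. The two derivatives in formula (41) there should be added, as they are in the proof that follows it.

### Proof of Theorem 2

By conditioning on $W$ and then using exchangeability,

$$\mathbf E[\alpha_2(W)k'(W)]=\tfrac12\mathbf E\big[(W'-W)^2k'(W)\big]=\tfrac14\mathbf E\big[(W'-W)^2(k'(W')+k'(W))\big].$$

Equation (9) now shows that $\alpha_1(W)k(W)$ is integrable. By Proposition 1 with $u(w)=w$ and $v=k$, its mean is $-\frac12\mathbf E[(W'-W)\Delta k]$. Adding the two means and using (9) gives (10). ∎
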